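# A Square-Root Law for the Number of Linear Regions of Convolutional Neural Networks with Max-Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear regions is a standard measure of the expressivity of a ReLU network. Xiong et al. (2020) bounded it for convolutional neural networks (CNNs) without pooling and asked what happens when pooling is added. We answer this question for wide, zero-padded CNNs of any depth. Let a layer have $\gamma$ neurons per input coordinate, $f\times f$ filters and $p\times p$ max-pooling windows, with $p$ a power of two. We construct networks in which each such layer multiplies the number of regions by $\Omega(\gamma\min\{1,f/p\})$ per input coordinate. We also prove that no choice of weights improves this factor by more than $O(\sqrt{\log p})$. Thus pooling costs only a constant factor until the window outgrows the filter, and after that it costs about the square root of the ratio of their areas. For one layer with small filters and large windows, we determine the logarithm of the count asymptotically at every width.

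## 1. Introduction

A ReLU network computes a piecewise affine function, and the number of pieces gives a way to compare architectures. For fully connected networks, Pascanu et al. (2013) and Montúfar et al. (2014) showed that this number can grow exponentially with depth. Their constructions make each layer fold many regions onto a common image. Serra et al. (2018) sharpened both the lower and the upper bounds.

Xiong et al. (2020) began the corresponding study for CNNs. They found that a layer with $d$ filters on $N$ input coordinates has order $d^N$ regions as $d\to\infty$, and they gave product bounds for deep CNNs. Their networks have no pooling, zero-padding or fully connected layers. Adding these is the first of their open directions.

Two later lines of work are closest to ours. Escobar et al. (2022) enumerate the regions of a max-pooling layer by itself. Their counts remain valid after a surjective affine map, which excludes convolutions that increase the number of neurons. Montúfar, Ren and Zhang (2022) determine the maximum for a fully connected maxout layer and give asymptotically sharp bounds for deep maxout networks; see also Goujon et al. (2022). A convolution followed by ReLU and max-pooling is a special maxout layer, so their upper bound applies. Up to a constant per input coordinate, however, it is the same as the bound without pooling. To our knowledge it was not known whether a CNN can approach it.

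**Our Contributions.**

- We construct deep pooled CNNs that reach the maxout bound, up to a constant per coordinate and layer, whenever $f\ge p$. For $f<p$ they lose a factor of order $p/f$.
- We prove that this loss is unavoidable, up to $O(\sqrt{\log p})$. For large windows this improves the maxout bound by a factor $\Omega\big(p/(f\sqrt{\log p})\big)^N$ per layer.
- For one layer we give an asymptotic formula valid at every width. It has a transition when the number of pooled units reaches half the input dimension.

Section 2 fixes the architecture. Sections 3 and 4 treat one-layer and multi-layer CNNs, Section 5 compares architectures, and Section 6 concludes. Complete proofs are in the Supplementary Material.

## 2. Preliminary

The input $X^0$ of a network $\mathcal N$ has format $n_0\times n_0\times d_0$ and dimension $N=n_0^2d_0$. Fix an odd filter size $f=2r+1\ge3$. For $1\le l\le L$, layer $l$ has $d_l$ filters with stride $1$. At each position $u$ of the $n_{l-1}\times n_{l-1}$ grid it computes

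$$Z^l_k(u)=\beta^l_k+\sum_{t\in\{-r,\dots,r\}^2}\ \sum_{i=1}^{d_{l-1}}W^l_k(t,i)\,X^{l-1}(u+t,i),$$

where $X^{l-1}$ is zero outside the grid. The grid is partitioned into windows $Q$ of size $p_l\times p_l$, with $p_l\ge2$, so $n_l=n_{l-1}/p_l$. ReLU and max-pooling give

$$X^l(Q,k)=\max\Big\{0,\ \max_{u\in Q}Z^l_k(u)\Big\}.$$

We call this maximum a *unit*. Its *arguments* are $0$ and the $p_l^2$ pre-activations. The output of $\mathcal N$ is a linear combination of the units of layer $L$. We write

$$M_l=n_l^2d_l,\qquad \gamma_l=p_l^2M_l/N$$

for the number of units and the number of neurons per input coordinate in layer $l$.

**Definition 1 (Patterns and Linear Regions).** The *winner* of a unit is its largest argument, with ties broken in a fixed order that starts with $0$. The *pattern* of an input lists the winners of all units. A *linear region* is the set of inputs with a given pattern, provided it has nonempty interior. Let $R_{\mathcal N}$ be the maximal number of linear regions over all weights and biases.

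**Remark 1.** Each region is convex, and the network is affine on it. The signs of losing neurons are not recorded, since they do not affect the output. Our upper bounds count all patterns, and our lower bounds count distinct affine pieces of the output. The results therefore also hold if regions are defined as maximal connected sets on which the output is affine.

Throughout, $c$ and $C$ denote positive absolute constants.

## 3. The Number of Linear Regions for One-Layer CNNs with Pooling

In this section $L=1$, and we write $p,M,\gamma$ for $p_1,M_1,\gamma_1$.

### 3.1. Lower and Upper Bounds

We first recall the fully connected case.

**Theorem 1** (Montúfar, Ren and Zhang, 2022, Theorem 3.6). *A layer of $M$ units on $\mathbb R^N$, each the maximum of $P+1$ arbitrary affine functions, has at most $\sum_{j\le N}\binom MjP^j$ linear regions, and this number is attained.*

For $P=p^2$ and $M\ge N$, this number lies between $\gamma^N$ and $(e\gamma)^N$. Our first result shows how much of it a CNN can reach.

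**Theorem 2.** *Let $\mathcal N$ have one layer.*

*(i) If $p$ is a power of two and $M\ge3N$, then*
$$R_{\mathcal N}^{1/N}\ \ge\ c\,\frac MN\,p\,\min\{p,f\}.$$

*(ii) For every $p\ge 2$ and every $M$,*
$$R_{\mathcal N}^{1/N}\ \le\ C\max\Big\{1,\frac MN\Big\}\,p\,\min\big\{p,\,f\sqrt{\log p}\big\}.$$

*Outline of the Proof.* For (i), suppose $f\le p$ and cut each window into $m\asymp p^2/f^2$ blocks. Pair up the coordinates of a block. For each pair, the blocks can be assigned to $m$ groups of filters in $m!$ ways, which gives a factor $p/f$ per coordinate. Filters with slowly varying exponential weights then gain order $f^2$ from the position of the winner inside its block. Additional filters give the factor $M/N$.

For (ii), we reduce to $N$ units and reveal the winners among a sparse random set of positions. These depend on few coordinates, so they have few possible values. Few arguments exceed the revealed ones, so the input violates few inequalities of a fixed polyhedron. A polyhedron in $\mathbb R^N$ with $s$ facets has at most about $\binom{s}{N/2}$ vertices, and this produces the square root. ∎

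The square root can already be seen in a simple example.

**Example 1.** Let $p$ be even and first let $d_0=1$. Cut each window into $m=p^2/2$ horizontal dominoes. Take $k\le m$ distinct unit vectors $a_j=(a_{j1},a_{j2})$ with positive entries, and let filter $j$ compute
$$a_{j1}X^0(u)-a_{j2}X^0(u+(0,1)).$$
In each window, write the $k$ pairs $(a_{j1},-a_{j2})$ on distinct dominoes and zeros elsewhere.

Filter $j$ responds with $1$ on its own domino, with less than $1$ on the other dominoes, and with at most $0$ at misaligned positions. Hence the $m!/(m-k)!\ge(m/e)^k$ placements in a window give distinct affine maps on open sets. These remain distinct under a generic choice of output weights.

For general $d_0$, distribute $\min\{d_1,d_0m\}$ filters among the input channels, at most $m$ to each. This gives
$$R_{\mathcal N}\ge\big(p^2/2e\big)^{\min\{M,\,N/2\}}.\tag{1}$$

### 3.2. Asymptotic Analysis

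**Theorem 3.** *Let $p\to\infty$ through powers of two, with $f=p^{o(1)}$. Uniformly in $n_0,d_0,d_1$,*
$$\log R_{\mathcal N}=(1+o(1))\Big[\min\Big\{M,\frac N2\Big\}\log p^2+N\log\max\Big\{1,\frac MN\Big\}\Big].$$

**Remark 2.** The count in Theorem 1 satisfies the same formula with $N$ in place of $N/2$. On the logarithmic scale, the input of a maxout layer can choose the winners of $N$ units independently. In a CNN it can do so for only $N/2$ units. For instance, global pooling of a single-channel image with $N$ filters of size $3\times3$ gives $R_{\mathcal N}=N^{N/2+o(N)}$, whereas Theorem 1 allows $N^{N+o(N)}$.

## 4. Bounds for Multi-Layer CNNs with Pooling

Both bounds multiply across layers.

**Theorem 4.** *Let $\mathcal N$ have $L$ layers, with every $p_l$ a power of two and every $M_l\ge3N$. Then:*

*(i) (lower bound)*
$$R_{\mathcal N}\ \ge\ \prod_{l=1}^L\Big(c\,\gamma_l\min\Big\{1,\frac f{p_l}\Big\}\Big)^N;$$

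*(ii) (upper bound)*
$$R_{\mathcal N}\ \le\ \prod_{l=1}^L\Big(C\,\gamma_l\min\Big\{1,\frac{f\sqrt{\log p_l}}{p_l}\Big\}\Big)^N.$$

The width assumption plays the role of the condition $d_l\ge d_0$ in Theorem 5 of Xiong et al. (2020). In their lower bound, the exponents shrink with the area of the feature maps. Here every layer has the full exponent $N$, because the construction moves spatial information into channels as it pools.

**Remark 3.** Layers without pooling ($p_l=1$) and with $M_l\ge3N$ may be inserted anywhere. On a $1\times1$ grid these are fully connected layers. Each contributes $(c\gamma_l)^N$ to (i) and $(C\gamma_l)^N$ to (ii). If each pooling comes at most $s$ convolutions after the previous pooling or the input, then $f$ is replaced by $sf$ in (ii).

## 5. Expressivity Comparison of Different Downsampling Methods

Consider a single-channel image and one layer with $d\ge3p^2$ filters of size $3\times3$, where $p$ is a power of two.

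| Architecture | $R_{\mathcal N}^{1/N}$ |
|---|---|
| ReLU convolution without downsampling | $\Theta(d)$ |
| Fully connected maxout layer, $Nd/p^2$ units with $p^2+1$ arguments | $\Theta(d)$ |
| ReLU convolution with $p\times p$ max-pooling | $\Omega(d/p)$ and $O(d\sqrt{\log p}/p)$ |
| ReLU convolution with stride $p$ | $O(d/p^2)$ |

The third row is Theorem 2. The lower bound in the first row comes from the filters $X^0(u)-k$, $1\le k\le d$, and the other entries follow from Theorem 1.

Max-pooling and striding produce outputs of the same size from the same number of parameters. Max-pooling nevertheless gains a factor of order at least $p$ per pixel. It loses about the same factor against no downsampling.

## 6. Conclusion and Future Work

We have determined how max-pooling changes the maximal number of linear regions of wide CNNs, up to a factor $O(\sqrt{\log p})$ per coordinate and layer. Three questions remain.

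(1) We do not know whether the logarithmic factor is necessary.

(2) Our absolute constants are far apart. For $2\times2$ windows the bounds have the same order, but do not identify the constant cost of pooling.

(3) Theorem 3 covers narrow layers only at depth one. Deep networks with $M_l<N$ are open.

---

# Supplementary Material

## A. Preliminary on Hyperplane Arrangements and Maxima

The first lemma combines the sampling argument of Clarkson and Shor (1989) with Seidel's (1995) proof of an asymptotic form of McMullen's (1970) upper bound theorem. We include the proof because the dependence on $N$ matters.

**Lemma 1.** *Let $g_1,\dots,g_s$ be affine functions on $\mathbb R^N$, and let $V(x)=\{i:g_i(x)>0\}$. The number of sets of size at most $N$ that occur as $V(x)$ is at most*
$$2\cdot8^N\sum_{j\le N/2}\binom sj .$$

*Proof.* This is clear if $s\le N$. Otherwise choose a witness $x$ for each set. Lower all $g_i$ slightly and then perturb them, keeping $V(x)$ unchanged at the witnesses. We may thus assume that the hyperplanes $g_i=0$ are in general position and avoid the witnesses.

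Every cell of the arrangement has a vertex, and every vertex touches $2^N$ cells. So the count is at most $2^N\sigma$, where $\sigma$ is the number of vertices $v$ with $|V(v)|\le N$.

Keep each $g_i$ independently with probability $1/2$, and let $\Pi$ be the polyhedron on which all kept functions are nonpositive. Each of the $\sigma$ vertices is a vertex of $\Pi$ with probability at least $4^{-N}$.

Fix a generic linear height function. At a vertex of $\Pi$, at least half of the $N$ edges go up, or at least half go down. These edges span a face cut out by at most $N/2$ hyperplanes, and the vertex is the unique lowest or highest point of that face. Hence $\Pi$ has at most $2\sum_{j\le N/2}\binom sj$ vertices. Taking expectations gives $\sigma\le 2\cdot4^N\sum_{j\le N/2}\binom sj$. ∎

A *system* on $\mathbb R^N$ is a finite family of units whose arguments are $0$ and at most $P\ge1$ further affine functions. A pattern is *strict* if it occurs at a point where no winner is tied.

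Ties can be removed in upper bounds. Choose a witness for every pattern and subtract $i\eta$ from argument number $i$ of each unit, where the argument $0$ has number $0$. For small $\eta>0$, the winners at the witnesses are unchanged, and the arguments of each unit take distinct values there.

The next lemma is a simple inequality in the spirit of the subsum formulas of Weibel (2012) and Montúfar, Ren and Zhang (2022).

**Lemma 2.** *For a system on $\mathbb R^N$ with at least $N$ units, the number of strict patterns is at most the sum, over all sets $J$ of $N$ units, of the number of strict patterns of $J$.*

*Proof.* Choose $\eta>0$ such that every strict pattern $\omega$ occurs at a point where each winner exceeds the other arguments of its unit by at least $\eta$. These inequalities define a nonempty polyhedron. Let $x_\omega$ be its point of least Euclidean norm.

By the optimality conditions and Carathéodory's theorem for cones, $x_\omega$ is already the point of least norm subject to at most $N$ of the inequalities. Choose $J$ to contain the units they come from. Then $(J,\omega|_J)$ determines $x_\omega$, and $\omega$ is the pattern at $x_\omega$. ∎

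## B. Proofs of Results for One-Layer CNNs

### B.1. The upper bound

Call a system *$\Delta$-local*, for $\Delta\ge1$, if its arguments other than $0$ can be attached to *sites* so that:

- different arguments of one unit have different sites;
- the arguments at a site $u$ depend only on a set $S_u$ of coordinates;
- each coordinate belongs to at most $\Delta$ of the sets $S_u$.

**Proposition 1.** *The number of patterns of a $\Delta$-local system with $M$ units is at most*
$$\Big(C\max\{1,M/N\}\,\min\big\{P,\sqrt{P\Delta\log(P+1)}\big\}\Big)^N .$$

*Proof.* By removal of ties, Lemma 2 and $\binom MN\le(eM/N)^N$, it suffices to treat $M\le N$. There are then at most $(2P)^N$ patterns. Put
$$\lambda=3\Delta\log_2(P+1).$$
If $2P<3\lambda$, the trivial bound is enough, so assume $2P\ge3\lambda$. Fix one witness for each pattern, and remove ties as above.

*Step 1: sampling sites.* Mark each site independently with probability $1/\lambda$. For a witness $x$ and a unit $k$, let $\pi_k(x)$ be the argument that is largest at $x$ among $0$ and the marked arguments.

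At least $j$ arguments exceed $\pi_k(x)$ only if the top $j$ arguments are all unmarked. Their expected number is therefore at most $\sum_{j\ge1}(1-1/\lambda)^j<\lambda$. Let $\rho$ be the size of the union of the marked sets $S_u$. Its expectation is at most $N\Delta/\lambda$.

By Markov's inequality, with probability at least $1/3$ both of the following hold:

- at most $3N\lambda$ arguments in total exceed their $\pi_k(x)$;
- $\rho\le3N\Delta/\lambda=N/\log_2(P+1)$.

Fix a marking for which both hold for at least a third of the witnesses, and call these witnesses *good*. The list $\pi(x)$ is a strict pattern of a system in $\rho$ variables with at most $N$ units. It has at most
$$2^N(P+1)^\rho\le4^N$$
possible values. This follows from Lemma 2 if $1\le\rho\le M$, and is immediate otherwise.

*Step 2: sampling arguments.* Fix a value $\pi$, and let $G$ be the number of good witnesses with $\pi(x)=\pi$. Let $H$ be the set of all arguments other than $0$, so $|H|\le NP$. For an argument $a\in H$ of unit $k$, put $g_a=a-\pi_k$. Since $\pi$ is fixed, $g_a$ is affine.

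For each of the $G$ witnesses, the set $V(x)=\{a:g_a(x)>0\}$ has at most $3N\lambda$ elements. It contains the set $A(x)$ of winners that differ from their $\pi_k$. We have $|A(x)|\le N$, and $A(x)$ determines the pattern of $x$.

Form $H'\subseteq H$ by keeping each element independently with probability $\mu=1/(3\lambda)$. Then
$$\Pr\big[V(x)\cap H'=A(x)\big]\ge\mu^N(1-\mu)^{N/\mu}\ge(12\lambda)^{-N}.$$
The sets $A(x)$ are distinct. Applying Lemma 1 to $H'$ and taking expectations gives
$$G\,(12\lambda)^{-N}\le2\cdot8^N\sum_{j\le N/2}\binom{|H|}j\mu^j\le2\cdot8^N(2eP\mu)^{N/2}.$$
The last step uses $\sum_{j\le h}y^j/j!\le(ey/h)^h$ for $y\ge h>0$, with $y=NP\mu$ and $h=N/2$.

Thus $G\le2(130\sqrt{P\lambda})^N$. Summing over $\pi$ and multiplying by $3$ bounds the number of patterns by $6(520\sqrt{P\lambda})^N$. ∎

*Proof of Theorem 2(ii).* With grid positions as sites, the layer is $f^2$-local and $P=p^2$. Apply Proposition 1. ∎

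### B.2. The construction

Let $\Psi:\mathbb R^N\to\mathbb R^N$ be an affine function of several maxima of affine functions. A zero of $\Psi$ is *simple* if no maximum has a tied winner there and the derivative of $\Psi$ is invertible. Finitely many simple zeros persist under small changes of the coefficients, because each solves a nonsingular linear system subject to strict inequalities.

The first lemma builds a zigzag from maxima with prescribed slopes.

**Lemma 3.** *Let $s_0<\dots<s_\nu$ with $\nu\ge1$, let $q\ge1$, and let $I$ be an open interval. There are $2q$ functions of the form $\tau\mapsto\max_i(s_i\tau+\beta_i)$ and a linear combination of them, with coefficients summing to zero, which after adding a constant has at least $q\nu$ simple zeros in $I$.*

*Proof.* Choose $q\nu$ distinct points of $I$ and split them into $q$ consecutive groups of size $\nu$. Let $G_\alpha=\max_i(s_i\tau+\beta_{\alpha i})$ have its breakpoints at group $\alpha$. For small $\eta>0$, put
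$$G_\alpha^\pm=\max_i\big(s_i\tau+\beta_{\alpha i}\pm(-1)^i\eta\big).$$

At a point of group $\alpha$, both functions equal $G_\alpha+\eta$, with different strict winners. So $G^+_\alpha-G^-_\alpha$ vanishes there with nonzero slope. Near the points of earlier groups this difference is the constant $2\eta$. Near those of later groups it is $2(-1)^\nu\eta$. The winners are strict in both cases.

Hence $\sum_{\alpha=1}^q(-1)^{\alpha\nu}(G^+_\alpha-G^-_\alpha)$ takes the same value $2\eta\sum_{\alpha=2}^q(-1)^{\alpha\nu}$ at all $q\nu$ points, with nonzero slope. Subtract this value. ∎

The next lemma gives filters room to shift without leaving any pixel unused.

**Lemma 4.** *Let $b=4^j$ with $j\ge0$, and let $B=\{0,\dots,b-1\}\times\{0,\dots,2b-1\}$. There is a partition of $B$ into tiles $T$ of even size, with integer depths $\kappa_T\ge0$ and shift sets $U_T\subseteq B$ containing $0$, such that:*

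*(a) $T_0=\{(0,0),(0,1)\}$ is a tile and $U_{T_0}=\{0\}$;*

*(b) every point of $T+U_T-U_T$ lies in $T$ or in a deeper tile, and for $T\ne T_0$ none of these points is $0$;*

*(c) $\prod_T|U_T|^{|T|/|B|}\ge b^2/256$.*

*Proof.* Partition $\{0,\dots,b-1\}$ recursively, starting at depth $0$. An interval of length $1$ becomes a piece $I$ of the current depth, with $h_I=1$. In an interval of length $4h$, the middle half becomes a piece $I$ of the current depth, with $h_I=h$, and the two outer quarters are processed at the next depth.

An integer at distance less than $h_I$ from $I$ lies in $I$ or in a deeper piece. It can be $0$ only if $I=\{0\}$. For a uniformly random point with piece $I$, we have $\Pr[\log_4(b/h_I)\ge i]=2^{1-i}$ for $1\le i\le j$. So the mean of $\log_4(b/h_I)$ is below $2$, and the geometric mean of $h_I$ is at least $b/16$.

For pieces $I,J$, define
$$T=I\times\{2a,2a+1:a\in J\},\qquad U_T=\{0,\dots,h_I-1\}\times\{0,\dots,h_J-1\},$$
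and let $\kappa_T$ be the sum of the two depths. Then (a) is immediate. Applying the preceding paragraph to $t_1$ and $\lfloor t_2/2\rfloor$ gives (b) and (c). ∎

**Proposition 2.** *Consider inputs of format $n\times n\times d$ and dimension $N=n^2d$. Let $p\ge2$ be a power of two dividing $n$, and let $q\ge1$. There are a layer with $2qdp^2$ filters of size $f\times f$ and $p\times p$ pooling, and an affine map $\mathbb R^{2qdp^2}\to\mathbb R^{dp^2}$, with the following property. Applying this map to the units of each window gives a function $\Psi:\mathbb R^N\to\mathbb R^N$ with at least*
$$\big(q\,p\min\{p,f\}/20000\big)^N$$
*simple zeros.*

*Proof.* Input channels can be treated by separate filters, so let $d=1$. Let $b$ be the largest power of four with $2b\le p$ and $2b-1\le r$. Then $b\ge\min\{p,f\}/16$.

Index the grid from $0$ and cut it into blocks $g+B$, with $g\in\Gamma=b\mathbb Z\times2b\mathbb Z$. Each window contains $m=p^2/(2b^2)$ blocks. Tile $B$ as in Lemma 4.

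We first use *ideal filters*, acting on an input $\xi$. An ideal filter consists of a tile $T$, a positive function $\psi$ on $T-U_T$, and real numbers $\beta(u)$ for $u\in U_T$. Its unit in a window $Q$ has the arguments $0$ and
$$z_{g,u}(\xi)=\sum_{t\in T}\psi(t-u)\,\xi(g+t)+\beta(u),\qquad g\in\Gamma\cap Q,\ u\in U_T.\tag{2}$$
Different windows use disjoint coordinates, so in Steps 1–3 we work in one window. Step 4 replaces ideal filters by actual ones.

*Step 1: coordinates.* The linear function $\phi(t)=2bt_1+t_2$ is injective on $B$. For $\varepsilon>0$, a tile $T$ and a block $g$, put
$$y_i(g)=\sum_{t\in T}e^{-i\varepsilon\phi(t)}\,\xi(g+t),\qquad i=1,\dots,|T|.$$
By Vandermonde's determinant, these functions, over all $T$ and $g$, form a coordinate system on the window.

Group them into $b^2$ *planes* $(T,i)$ with $i$ odd. Each plane supplies $m$ points $y(g)=(y_i(g),y_{i+1}(g))\in\mathbb R^2$. Fix a plane. For $v\in(0,\infty)^2$, the choice
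$$\psi(t)=v_1e^{-i\varepsilon\phi(t)}+v_2e^{-(i+1)\varepsilon\phi(t)}\tag{3}$$
gives
$$z_{g,u}=v^{(u)}\cdot y(g)+\beta(u),\qquad v^{(u)}=\big(v_1e^{i\varepsilon\phi(u)},\ v_2e^{(i+1)\varepsilon\phi(u)}\big).$$

*Step 2: selecting a block.* Choose open discs $D_1,\dots,D_m$ centred at distinct unit vectors, with closures in $(0,\infty)^2$. Make them so small that
$$v\cdot y>v\cdot y'\qquad\text{whenever } v,y\in D_j,\ y'\in D_{j'},\ j'\ne j.$$
Choose two linearly independent vectors $v$ in each disc. Each of these $2m$ vectors gets $2q$ ideal filters of the form (3) and one output coordinate.

Suppose the $m$ points $y(g)$ lie one in each disc, which can happen in $m!$ ways. Let $v\in D_j$ be a chosen vector, and let $y$ be the point in $D_j$. For small $\varepsilon$, all $v^{(u)}$ lie in $D_j$. For each $u$, the block of $y$ therefore strictly beats every other block, and the unit equals
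$$\max\Big\{0,\ \max_{u\in U_T}\big(v^{(u)}\cdot y+\beta(u)\big)\Big\}.\tag{4}$$
This expression is the same for all $m!$ assignments.

*Step 3: folding inside a disc.* Put $\nu_T=\max\{1,|U_T|-1\}\ge|U_T|/2$. We define the output belonging to $v$ in two cases.

If $U_T=\{0\}$, put $\tau(y)=v\cdot y$. Then (4) realizes, up to an additive constant, any maximum in $\tau$ with slopes $0$ and $1$. Take as output the function of $\tau$ given by Lemma 3.

If $|U_T|>1$, put $\tau(y)=iv_1y_1+(i+1)v_2y_2$. Apply Lemma 3 with the slopes $\phi(u)$, $u\in U_T$. For each of its $2q$ functions, with intercepts $\beta_u$, set $\beta(u)=\varepsilon\beta_u$. For small $\varepsilon$ the argument $0$ loses on $D_j$, and (4) becomes
$$v\cdot y+\varepsilon\max_{u\in U_T}\big(\phi(u)\tau(y)+\beta_u+O(\varepsilon)\big).$$
Each error term is a linear function of $y$ with coefficients $O(\varepsilon)$. Take as output the combination of Lemma 3, divided by $\varepsilon$, plus the constant of that lemma. The terms $v\cdot y$ cancel, so this is the function of Lemma 3 with slightly perturbed coefficients.

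In both cases the two functionals $\tau$ belonging to a disc are linearly independent and do not depend on $\varepsilon$. Choose their intervals in Lemma 3 so that the resulting parallelogram lies in the disc. For small $\varepsilon$, the two outputs have at least $(q\nu_T)^2$ common simple zeros there. The $2m$ outputs of the plane thus have at least $m!\,(q\nu_T)^{2m}$ simple zeros.

Fix one $\varepsilon$ that works for all planes. We have used $2mb^2=p^2$ outputs per window and $2qp^2$ ideal filters. Multiplying over planes and windows gives $K$ simple zeros, where by Lemma 4(c)
$$K^{1/N}=(m!)^{1/(2m)}\,q\prod_T\nu_T^{|T|/|B|}\ \ge\ \sqrt{\frac me}\cdot\frac{qb^2}{512}\ \ge\ \frac{qpb}{1200}.$$
Since $b\ge\min\{p,f\}/16$, this is the required number.

*Step 4: realization by convolution.* Restrict $\xi$ to an open ball containing these $K$ zeros. For small $\delta>0$ and large $\Lambda$, define the actual input $x$ by the affine bijection
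$$x(g)=\Lambda+\delta^{\kappa_{T_0}}\xi(g),\qquad x(g+t)=-\delta^{\kappa_T}\xi(g+t)\quad(t\in T,\ t\ne0).$$
Call the pixels in $\Gamma$ *spikes*.

Replace an ideal filter with $T\ne T_0$ by the filter $w'+w''$ with bias $-E$, where $E$ is chosen below and
$$w'=-\delta^{-\kappa_T}\psi\ \text{ on }T-U_T,\qquad w''(-u)=\frac{\beta(u)+E}{\Lambda}\ \text{ for }u\in U_T.$$
All other weights are zero. Both supports lie in $B-B\subseteq\{-r,\dots,r\}^2$.

Consider a position $g+u$ with $u\in U_T$.

- By Lemma 4(b), $w'$ reads only the tile $g+T$ and deeper tiles of the same block, and it reads no spike. It contributes the sum in (2), plus a linear form in $\xi$ with coefficients $O(\delta)$.
- The part $w''$ reads exactly one spike, since $u-u'\in\Gamma$ forces $u=u'$ for $u,u'\in B$. For fixed $\delta$ and $E$, it contributes $\beta(u)+E$, plus a linear form with coefficients $O(1/\Lambda)$.

The pre-activation at $g+u$ is therefore a small perturbation of $z_{g,u}$.

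At every other position, $w''$ reads no spike, and any spike read by $w'$ contributes a negative multiple of $\Lambda$. The pre-activation there is at most $C_\delta-E+O(1/\Lambda)$, where $C_\delta$ does not depend on $E$ or $\Lambda$. This also holds at the border, since padded pixels contribute zero.

For $T=T_0$, use the two weights
$$w(0,0)=\delta^{-\kappa_{T_0}}\psi(0,0),\qquad w(0,1)=-\delta^{-\kappa_{T_0}}\psi(0,1),$$
and the bias $\beta(0)-\Lambda w(0,0)$. The pre-activation is exactly $z_{g,0}$ at a spike $g$, and at most $C_\delta-\Lambda w(0,0)$ elsewhere.

Choose $\delta$ small, then $E>C_\delta+1$, and then $\Lambda$ large. All positions absent from (2) have negative pre-activations on the ball, so they never win. The other arguments are as close to (2) as we wish. Hence all $K$ simple zeros persist. ∎

*Proof of Theorem 2(i).* Apply Proposition 2 with $q=\lfloor M/2N\rfloor\ge M/4N$, and set any remaining filters to zero. An invertible affine map has only one zero, so the affine pieces of $\Psi$ at different simple zeros are different. They remain different after composing with a generic linear functional. Up to an additive constant, this composition is an output of the network. ∎

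### B.3. The asymptotic formula

*Proof of Theorem 3.* If $M\le N/2$, the upper bound follows from $R_{\mathcal N}\le(p^2+1)^M$. Otherwise it follows from Theorem 2(ii), since $\log(Cf\sqrt{\log p})=o(\log p)$.

If $M\ge3N$, the lower bound follows from Theorem 2(i). Otherwise it follows from (1): the term $N\log\max\{1,M/N\}$ vanishes for $M\le N$, and is $o(N\log p)$ for $N<M<3N$. ∎

## C. Proofs of Results for Multi-Layer CNNs

*Proof of Theorem 4.* (i) We compose folding maps, as in Montúfar et al. (2014), and absorb the intermediate linear maps into the filters, as in Xiong et al. (2020).

Put $\bar d_l=N/n_l^2$. Then $\bar d_0=d_0$, $\bar d_l=p_l^2\bar d_{l-1}$, and $d_l\ge3\bar d_l$ for $l\ge1$. Let
$$q_l=\Big\lfloor\frac{d_l-1}{2\bar d_l}\Big\rfloor\ \ge\ \frac{d_l}{6\bar d_l}=\frac{\gamma_l}{6p_l^2}.$$
Proposition 2 gives a map $\Psi_l$ from format $n_{l-1}\times n_{l-1}\times\bar d_{l-1}$ to format $n_l\times n_l\times\bar d_l$. It uses at most $d_l-1$ filters and has
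$$K_l\ge\big(c\,\gamma_l\min\{1,f/p_l\}\big)^N$$
simple zeros. Multiplying its filter weights by a large number moves all these zeros as close to the origin as we wish.

Suppose that $\Psi_{l-1}\circ\dots\circ\Psi_1$ has $K_1\cdots K_{l-1}$ zeros with disjoint neighbourhoods on which it is affine and invertible. The images of these neighbourhoods contain a common ball about the origin. Rescale $\Psi_l$ so that its $K_l$ zeros lie in this ball. Then $\Psi_l\circ\dots\circ\Psi_1$ has $K_1\cdots K_l$ zeros of the same kind. By induction, the full composition has at least $K_1\cdots K_L$ distinct affine pieces, and so does a generic linear functional of it.

It remains to realize the composition in $\mathcal N$. Give the unused filters of each layer zero weights and bias $1$, so that at least one channel of $X^l$ is constant. The affine map of Proposition 2 is then a linear map of the channels of $X^l$. Such a map commutes with zero-padding. It can therefore be absorbed into the filters of layer $l+1$ without enlarging them, or into the output weights when $l=L$.

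(ii) Fix a pattern of the first $l-1$ layers, and replace each of their units by its winner. Layer $l$ becomes a system on $\mathbb R^N$ with $M_l$ units and $P=p_l^2$. It agrees with the network on all inputs having the fixed pattern. Take grid positions as sites and their receptive fields as the sets $S_u$.

Along each axis, suppose that an input coordinate influences at most $f+1$ consecutive positions of $X^{l-1}$, as is true for $l=1$. It then influences at most $2f$ consecutive positions of $Z^l$. Since $p_l\ge2$, these meet at most $f+1$ windows. By induction, the system is $4f^2$-local for every $l$.

By Proposition 1, the fixed pattern has at most
$$\Big(C\gamma_l\min\big\{1,\,f\sqrt{\log p_l}/p_l\big\}\Big)^N$$
extensions to layer $l$. Multiplying over $l$ completes the proof. ∎

*Proof of Remark 3.* If $p_l=1$, apply Lemma 3 with slopes $0,1$ to each coordinate separately. This gives a map $\Psi_l$ with $q_l^N$ simple zeros from $2q_l\bar d_l$ filters, and the proof of (i) is unchanged.

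For (ii), Proposition 1 with $P=1$ gives the factor $(C\gamma_l)^N$ for such a layer, whatever $\Delta$ is. For the pooled layers, the induction above holds with $sf+1$ and $2sf$ in place of $f+1$ and $2f$. Their systems are therefore $4s^2f^2$-local. ∎
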